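\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Exact Community Recovery by Sample Splitting in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lei and Zhu showed that one random split of the nodes turns any approximately correct
community recovery algorithm into an exact one, provided the expected degrees exceed a
large multiple of $\log n$. We give a self-contained proof of about one page, for the same
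algorithm under the same assumptions. Its only probabilistic tool is one exponential moment
bound, which handles the random split and both rounds of cross clustering. The edges to
mislabeled nodes need no separate estimate. The argument also covers degree corrected block
models, gives explicit constants, and tolerates a constant proportion of initial errors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The stochastic block model \citep{Holland83} describes a network whose nodes fall into $K$
hidden communities, with edge probabilities determined by the communities of the endpoints.
Its degree corrected version \citep{KarrerN11} also lets each node have its own level of
activity. In either model, exact recovery means finding the community of every node from
one observed network.

\citet{LeiZ14} gave a general reduction from exact to approximate recovery, building on the
sample splitting methods of \citet{McSherry01} and \citet{Vu14}. Their procedure runs an
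arbitrary initial algorithm on half of the nodes. It clusters the other half by edge
densities to the estimated communities, and then uses that half to cluster the whole
network. Their main theorem states that the output is exact with high probability when the
expected degrees are at least a large multiple of $\log n$. A journal version appeared as
\citet{LeiZ17}; our statements and comparisons refer to the 2014 version.

In this paper we give a simpler proof of that theorem. The original proof compares each
observed density with the density that the true labels would have produced. This leaves
three random errors: one from the numerator, one from the denominator, and one from the
ideal density itself. Each needs its own application of Bernstein's inequality, and the
split needs a hypergeometric tail bound. We do not make this comparison. Given the initial
estimate, the observed density is already an average of independent variables, and the wrong
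labels only shift its mean. One three-line estimate for such averages then does all the
probabilistic work.

The ingredients are not new. \citet[Section 2.1]{AminiCBL13} compute the means of edge counts
to the classes of a fixed imperfect labeling. The closest argument known to us is that of
\citet{ChinRV15}, whose correction and merging steps combine such a mean calculation with
splitting and a large deviation bound. They treat voting rules in the model with one edge
probability within communities and a smaller one between them. \citet{GaoMZZ17} absorb
mislabeled nodes into a moment generating function, as we do. Our contribution is to reduce
the whole of the Lei--Zhu theorem, with its general connectivity matrix, to one calculation
of this kind.

Other two-stage methods reach sharp thresholds or optimal error rates
\citep{AbbeBH16,AbbeS15,GaoMZZ17}; see \citet{Abbe18} for a survey. Those results concern
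different algorithms. Their proofs must deal with the dependence left by splitting the
edges, or with estimating parameters and aligning many leave-one-out estimates. None of these
steps arises here, and none of those results is used.

\section{Background}
\label{sec:background}
Let $g\in\{1,\dots,K\}^n$ be the membership vector, where $K\ge2$ is known and fixed. The
adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are
independent Bernoulli variables with
\[
\EE A_{uv}=B(g_u,g_v),\qquad B=\alpha_nB_0 .
\]
Here $B_0$ is a fixed symmetric non-negative matrix whose largest entry is $1$, and
$\alpha_n\in(0,1]$ sets the sparsity. The \emph{density} from a node $v$ to a nonempty set
$U$ of nodes is
\[
d(v,U)=\frac1{|U|}\sum_{u\in U}A_{vu}.
\]

The two algorithms below are those of \citet{LeiZ14}. As in their theorem, points are grouped
by \emph{minimum spanning tree clustering}: take a Euclidean minimum spanning tree, delete its
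$K-1$ longest edges, and return the components.

\begin{center}
\fbox{\parbox{5in}{
\begin{center}{\sf Algorithm 1: CrossClust}\end{center}
\textbf{Input:} $A$; a labeled set of nodes with classes $U_1,\dots,U_K$; a target set
$\mathcal T$.
\begin{enumerate}
\item Represent each $v\in\mathcal T$ by $\hat h_v=(d(v,U_1),\dots,d(v,U_K))$.
\item Label $\mathcal T$ by minimum spanning tree clustering of these points.
\end{enumerate}
}}
\end{center}

\begin{center}
\fbox{\parbox{5in}{
\begin{center}{\sf Algorithm 2: SplitClust}\end{center}
\textbf{Input:} $A$; $K$; an initial algorithm $\mathcal S$.
\begin{enumerate}
\item Draw $\cV_1\subset[n]$ uniformly among sets of size $\lfloor n/2\rfloor$, and let $\cV_2$
be its complement.
\item Run $\mathcal S$ on the subnetwork induced by $\cV_1$, obtaining $\hat g^{(1)}$.
\item (First round.) Run \textsf{CrossClust} with the classes of $\hat g^{(1)}$ and target
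$\cV_2$, obtaining $\hat g^{(2)}$.
\item (Second round.) Run \textsf{CrossClust} with the classes of $\hat g^{(2)}$ and target
$[n]$, obtaining the output $\hat g$.
\end{enumerate}
}}
\end{center}

Renumbering the classes in Algorithm 1 only permutes coordinates, so it changes no distances.
A run that calls for division by zero is counted as a failure.

The second round needs some care, because it reuses the edges from which $\hat g^{(2)}$ was
computed. We therefore never condition on $\hat g^{(2)}$. We control in advance the densities
to the \emph{true} communities in $\cV_2$. If the first round succeeds, these are exactly the
numbers that the second round computes.

\section{Main results for stochastic block models}
\label{sec:main}
\paragraph{Terminology}
An event holds \emph{with high probability} if its complement has probability $O(n^{-1})$. The
number of \emph{errors} of an estimated membership is its Hamming distance from the true one,
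minimized over permutations of the labels, and $\hat g=g$ means that there are no errors. The
norm $\|\cdot\|$ is Euclidean, and $B(k,\cdot)$ is row $k$ of $B$.

The assumptions are those of \citet[Section 3]{LeiZ14}.
\begin{enumerate}
\item[(A1)] Any two rows of $B_0$ are at distance at least $\gamma>0$.
\item[(A2)] Every community has at least $\pi_0n$ nodes, for a constant $\pi_0>0$.
\item[(A3)] On a block model with $N$ nodes, communities of size proportional to $N$, and
connectivity $\alpha B_0$ with $\alpha=\Omega(\log N/N)$, the algorithm $\mathcal S$ makes at
most $N/f(N\alpha)$ errors with probability $1-O(N^{-1})$. Here $f(x)\to\infty$ as
$x\to\infty$, and $f$ may depend on $B_0$ and on the lower bound for the community proportions.
\end{enumerate}
As in the original, A3 is applied to the subnetwork on $\cV_1$. Spectral clustering is one
algorithm that satisfies it when $B_0$ is nonsingular \citep{LeiR15}.

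\begin{theorem}[Exact recovery; Lei and Zhu]\label{thm:sbm}
Assume A1--A3. There is a constant $C$ such that, whenever $\alpha_n\ge C\log n/n$, the output
of \textsf{SplitClust} satisfies $\hat g=g$ with high probability. One may take
$C=1152K/(\pi_0\gamma^2)$.
\end{theorem}

The proof, in Section~\ref{sec:proof-sbm}, uses two elementary facts, both proved there. The
first is the bound of \citet{Chernoff52}, in a form that allows the mean to be slightly off
target. The second is the clustering criterion used by \citet{Vu14} and \citet{LeiZ14}.

\begin{lemma}[Averages]\label{lem:avg}
Let $\bar X$ be the average of $s$ independent Bernoulli variables, whose means may differ.
Suppose that $\EE\bar X\le a$ and $|\EE\bar X-b|\le\eps a$, where $a>0$ and $0<\eps\le1$. Then
\[
\PP\left(|\bar X-b|\ge3\eps a\right)\le2e^{-\eps^2as}.
\]
\end{lemma}

\begin{lemma}[Separated groups]\label{lem:mst}
Let finitely many points be divided into $K$ nonempty groups. Suppose that each point of group
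$k$ is at distance less than $\Delta/4$ from a center $c_k$, and that the centers are at least
$\Delta$ apart. Then minimum spanning tree clustering returns the groups.
\end{lemma}

\section{Extension to degree corrected block models}
\label{sec:dcbm}
In the degree corrected model, $\EE A_{uv}=\psi_u\psi_vB(g_u,g_v)$ for $u\ne v$, where
$\psi\in(0,1]^n$. To cancel the factor $\psi_v$, \citet[Section 4]{LeiZ14} cluster the unit
vectors $\hat h_v/\|\hat h_v\|$ in Step 2 of Algorithm 1. They call this variant
\textsf{CrossClustSphere} and make the following assumptions.
\begin{enumerate}
\item[(A1$'$)] The rows of $B_0$ are nonzero and, once scaled to unit length, any two are at
distance at least $\tilde\gamma>0$.
\item[(A4)] Every $\psi_v$ is at least a constant $\psi_0>0$.
\end{enumerate}
Assumption A3 now refers to degree corrected networks satisfying A4. Let
$L=\min_k\|B_0(k,\cdot)\|$.

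\begin{theorem}[Degree corrected exact recovery; Lei and Zhu]\label{thm:dcbm}
Assume A1$'$ and A2--A4. There is a constant $C$ such that, whenever $\alpha_n\ge C\log n/n$,
\textsf{SplitClust} with \textsf{CrossClustSphere} gives $\hat g=g$ with high probability. One
may take $C=4608K/(\pi_0\psi_0^6L^2\tilde\gamma^2)$.
\end{theorem}

This requires no further tail bound. Section~\ref{sec:proof-dcbm} adds only the geometry of the
normalization.

\section{Discussion}
\label{sec:discussion}
\paragraph{Dependence on other model parameters.}
Inequality \eqref{eq:total} below is not asymptotic. Under A1 and A2 alone it gives
\[
\PP(\hat g\ne g)\le
\PP\left(\hat g^{(1)}\text{ has more than }\frac{\pi_0\gamma n}{48\sqrt K}\text{ errors}\right)
+8Kn\exp\left(-\frac{\pi_0\gamma^2n\alpha_n}{576K}\right).
\]
(The derivation uses $\eps m\ge1$, in the notation of Section~\ref{sec:proof}. If that fails,
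the last term exceeds $1$.) So all parameters may vary with $n$, and a small constant
proportion of initial errors is harmless. The original proof is written for $\alpha_n$ equal to
a constant times $\log n/n$, while this bound treats all densities at once. We have not
optimized the constants.

\paragraph{Extension to cruder initial estimates.}
Since we never compare $\hat h_v$ with its value under the true labels, the initial estimate
need not even be close to the truth. Let $U_k$ be class $k$ of $\hat g^{(1)}$, and let $Q(l,k)$
be the fraction of $U_k$ that lies in community $l$. This is a normalized form of the confusion
matrix in \citet{AminiCBL13}. For $v\in\cV_2$, the conditional mean of $d(v,U_k)$ is exactly
$(BQ)(g_v,k)$. In Theorem~\ref{thm:sbm} one may therefore replace A3 by the following
condition, for any constant $c>0$: with high probability, every $|U_k|\ge cn$ and the rows of
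$B_0Q$ are at least $c$ apart. To see this, decrease $\gamma$ and $\pi_0$ to at most $c$, and
use $BQ$ in place of $B$ for the first round in Steps 2 and 3 below.

\paragraph{What the argument does not cover.}
\citet{LeiZ14} also ask about cross clustering with no split. The labels then depend on the
edges being averaged, so Lemma~\ref{lem:avg} does not apply, and we make no claim about that
procedure. \citet{Zhou26} analyzes a different refinement that does accept initial labels
computed from the whole network.

\section{Proof of main results}
\label{sec:proof}
Write $\alpha=\alpha_n$. Each proof chooses a constant $\eps\in(0,1/12]$ and sets
\[
m=\frac{\pi_0n}4,\qquad \delta=2e^{-\eps^2\alpha m},\qquad C=\frac8{\pi_0\eps^2}.
\]
The hypothesis $\alpha\ge C\log n/n$ says that $\eps^2\alpha m\ge2\log n$. Hence
$\delta\le2n^{-2}$ and $\eps m\ge1$.

\subsection{Proofs for stochastic block models}
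\label{sec:proof-sbm}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
Take $\eps=\gamma/(12\sqrt K)$. This is at most $1/12$, since $B_0$ has entries in $[0,1]$.

\emph{Step 1: the split.}
Call the split \emph{balanced} if each half contains at least a third of every community.
Suppose first that nodes are assigned to halves by independent fair coins. By
Lemma~\ref{lem:avg} with $a=b=1/2$, applied to each community, the split is unbalanced with
probability at most $K\delta$. The actual split is this one conditioned on
$|\cV_1|=\lfloor n/2\rfloor$, which is a most likely value among $n+1$ possibilities. So the
actual split is unbalanced with probability at most $(n+1)K\delta$.

Let $\eta$ be the probability that the split is balanced but $\hat g^{(1)}$ has more than
$\eps m$ errors. As $\eps m$ is a fixed fraction of $n$, A3 gives $\eta=O(n^{-1})$.

\emph{Step 2: the densities.}
Condition on a balanced split and on an estimate $\hat g^{(1)}$ with at most $\eps m$ errors,
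with its labels numbered to match $g$. Edges with an endpoint in $\cV_2$ were not shown to
$\mathcal S$, so their joint law is unchanged. The sets
\[
U_k=\{u\in\cV_1:\hat g^{(1)}_u=k\},\qquad W_k=\{u\in\cV_2:g_u=k\}
\]
are now fixed, and each has at least $\pi_0n/3-\eps m\ge m$ elements.

Consider a pair $(v,U)$, where either $U=U_k$ and $v\in\cV_2$, or $U=W_k$ and $v\in[n]$. Then
$d(v,U)$ is an average of independent Bernoulli variables $A_{vu}$ with means in $[0,\alpha]$.
The mean of $A_{vu}$ equals $B(g_v,k)$ unless $g_u\ne k$ or $u=v$. There are at most $\eps m$
such exceptions in $U_k$ and at most one in $W_k$, hence at most $\eps|U|$ in either case. Thus
$|\EE\, d(v,U)-B(g_v,k)|\le\eps\alpha$. There are at most $2Kn$ pairs, so by
Lemma~\ref{lem:avg} with $a=\alpha$,
\begin{equation}\label{eq:good}
|d(v,U)-B(g_v,k)|<3\eps\alpha\quad\text{for all these pairs,}
\end{equation}
except with probability at most $2Kn\delta$.

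\emph{Step 3: the two rounds.}
Suppose \eqref{eq:good} holds. In the first round, each $\hat h_v$ is at distance less than
$3\eps\alpha\sqrt K=\gamma\alpha/4$ from $B(g_v,\cdot)$, and the rows of $B$ are at least
$\gamma\alpha$ apart. By Lemma~\ref{lem:mst}, this round returns $W_1,\dots,W_K$. The second
round therefore uses the densities $d(v,W_k)$, which obey the same bound, and it returns $g$.
Altogether,
\begin{equation}\label{eq:total}
\PP(\hat g\ne g)\le\eta+(n+1)K\delta+2Kn\delta\le\eta+4Kn\delta,
\end{equation}
which is $O(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\mu=\EE\bar X$ and $\lambda=\pm\eps$. As $|\lambda|\le1$, a Bernoulli variable $X$ with
mean $p$ has $\EE e^{\lambda X}=1+p(e^\lambda-1)\le e^{p(\lambda+\lambda^2)}$. By independence,
\[
\EE e^{\lambda s(\bar X-b)}\le e^{s\lambda(\mu-b)+s\lambda^2\mu}\le e^{2\eps^2as}.
\]
Apply Markov's inequality at level $e^{3\eps^2as}$, once for each sign of $\lambda$.
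\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mst}]
Distances within a group are below $\Delta/2$, and distances between groups are above
$\Delta/2$. If the tree path joining two points of one group used an edge between groups,
exchanging that edge for the direct one would shorten the tree. So each group spans a subtree.
The remaining $K-1$ edges run between groups and are the longest.
\end{proof}

\subsection{Proofs for degree corrected block models}
\label{sec:proof-dcbm}

\begin{proof}[Proof of Theorem~\ref{thm:dcbm}]
Take $\eps=\psi_0^3L\tilde\gamma/(24\sqrt K)$. This is at most $1/12$, since $L\le\sqrt K$ and
$\tilde\gamma\le2$. Step 1 is unchanged.

In Step 2, replace the target $B(g_v,k)$ by $\psi_v\bar\psi(U)B(g_v,k)$, where $\bar\psi(U)$ is
the average of $\psi$ over $U$. The new target is the average over $u\in U$ of the numbers
$\psi_v\psi_uB(g_v,k)\in[0,\alpha]$. These equal $\EE A_{vu}$ with the same exceptions as
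before. So \eqref{eq:good} holds for the new targets, with the same probability bound.

For Step 3, put $\Psi=\mathrm{diag}(\bar\psi(U_1),\dots,\bar\psi(U_K))$, whose diagonal entries
lie in $[\psi_0,1]$. Define
\[
x_k=\frac{B_0(k,\cdot)}{\|B_0(k,\cdot)\|},\qquad t_k=\frac1{\|x_k\Psi\|}\ge1,\qquad
c_k=t_kx_k\Psi,\qquad \Delta=\psi_0\tilde\gamma .
\]
The centers $c_k$ are at least $\Delta$ apart. Indeed, the $x_k$ are unit vectors, so for
$k\ne l$,
\[
\|c_k-c_l\|^2\ge\psi_0^2\|t_kx_k-t_lx_l\|^2
=\psi_0^2\left\{(t_k-t_l)^2+t_kt_l\|x_k-x_l\|^2\right\}\ge\Delta^2 .
\]
The vector of targets for node $v$ is $y_v=\psi_vB(g_v,\cdot)\Psi$. It has direction $c_{g_v}$
and length at least $\psi_0^2L\alpha$. Hence
$\|\hat h_v-y_v\|<3\eps\alpha\sqrt K\le\Delta\|y_v\|/8$. In particular $\hat h_v\ne0$, and the
triangle inequality through $\hat h_v/\|y_v\|$ gives
\[
\left\|\frac{\hat h_v}{\|\hat h_v\|}-c_{g_v}\right\|
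\le\frac{2\|\hat h_v-y_v\|}{\|y_v\|}<\frac\Delta4 .
\]
By Lemma~\ref{lem:mst}, the first round returns $W_1,\dots,W_K$. The same calculation with
$W_k$ in place of $U_k$ shows that the second round returns $g$. Thus \eqref{eq:total} holds
again.
\end{proof}

\end{document}
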